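\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\law}{\mathcal L}
\newcommand{\Sch}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tv}[1]{\left\lVert #1\right\rVert_{\mathrm{TV}}}

\title{The Second Window:\\ A Jackknife+ for Time Series and Arbitrary Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

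\begin{abstract}
On exchangeable data, the jackknife+ gives prediction intervals with miscoverage at most $2\alpha$, without splitting the sample and without assuming that the learning algorithm is stable. On time series, the known guarantee for leaving out a window requires stability. We remove this requirement and determine what dependence costs. For every algorithm and every stationary process with mixing coefficients $\beta(\cdot)$, the jackknife+ with a window of radius $h$ deleted around each calibration point has miscoverage at most
\[
2\alpha+O\Bigl(\min_\tau\{\tau/h+\beta(\tau)\}\Bigr).
\]
This excess has the right order for every mixing profile. In particular, miscoverage can exceed $0.09$ at every level $\alpha$ even when $\beta(h)=0$. Deleting a second window, at a random place and from all training sets, improves the bound to
\[
2\alpha+4\beta(h).
\]
No scheme of jackknife+ type that trains on as much data and calibrates across the sample does better, up to constant factors in the excess and in $h$. Under geometric mixing the second window lowers the worst-case excess from order $(\log h)/h$ to $e^{-\Theta(h)}$. The analysis builds on the principle of \citet{li2026} that future training data must be priced by its distance from a test point, whatever its amount.
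\end{abstract}

\section{Introduction}

\subsection{The problem}

We observe $Z_t=(X_t,Y_t)$ for $t\le n$, then $X_{n+1}$, and want a set that contains $Y_{n+1}$ with a prescribed probability. Three properties are desirable.

\begin{itemize}
\item \textbf{(D1) No splitting.} Each model should be trained on nearly all observations, and nearly all observations should supply a calibration residual.
\item \textbf{(D2) No stability assumption.} The guarantee should hold for a black-box algorithm, however much its output changes when a few observations are removed.
\item \textbf{(D3) Dependence.} The guarantee should hold for time series under a mixing condition alone.
\end{itemize}

Each pair has been achieved (Table~\ref{tab:intro}). The jackknife+ of \citet{barber2021} meets D1 and D2, but its proof needs exchangeability. \citet{jiang2026} carry the jackknife over to time series by leaving out a window, but their guarantee needs stability. To our knowledge it has been open whether the jackknife+ theorem has a time-series counterpart that meets all three. We show that it does. We also show that the natural candidate, which deletes just enough data to make each calibration point independent of its training set, is invalid.

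\begin{table}[ht]
\centering\small
\caption{Finite-sample coverage guarantees.}\label{tab:intro}
\begin{tabular}{lccc}
\toprule
Method & D1 & D2 & D3\\
\midrule
Split conformal \citep{oliveira2024,barber2025} & no & yes & yes\\
Jackknife+ \citep{barber2021} & yes & yes & no\\
Leave-a-window-out jackknife \citep{jiang2026} & yes & no & yes\\
This paper & yes & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

Our starting point is the analysis of validation schemes by \citet{li2026}. There, a scheme that trains and tests on almost everything is shown to train on the near future of its test points. The resulting bias at one test point is bounded by mixing coefficients at its distance from the training set, however large that set is. A coverage event, unlike a single loss, involves all folds at once. The second window makes the bound applicable to it, by creating one observation that is far from everything used in \emph{every} fold.

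\subsection{Contributions}

\begin{enumerate}
\item \textbf{A jackknife+ theorem for time series} (Theorem~\ref{thm:main}(a)). With two windows, miscoverage is at most $2\alpha+4\beta(h)$ for any algorithm, including one that uses the time order. The method needs fewer than $n$ fits, each on more than $n-5h$ points.
\item \textbf{The exact price of one window} (Theorem~\ref{thm:main}(b),(c)). With one window, the worst-case excess over $2\alpha$ has order $\min_\tau\{\tau/h+\beta(\tau)\}$. The lower bound exploits the sign of a permutation.
\item \textbf{Optimality} (Theorem~\ref{thm:main}(d)). Every scheme that omits at most $k$ points per fit and spreads its calibration over the sample has worst-case excess at least $\beta(2k)/5$.
\end{enumerate}
Section~\ref{sec:stat} treats general windows, drift and stable algorithms, and Section~\ref{sec:practice} gives recommendations. The proofs are in Appendix~\ref{app}.

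\section{Formal framework}

\subsection{Algorithms and calibration schemes}

Observations take values in a standard Borel space, $[n]=\{1,\dots,n\}$, and $\alpha\in(0,1)$ is the nominal miscoverage level. An \emph{algorithm} maps an index set $R$ and the data $(Z_t)_{t\in R}$ to a real-valued score function $s_R(z)$, jointly measurable in the data and $z$. In regression, $s_R(x,y)=|y-\mu_R(x)|$ for a fitted predictor $\mu_R$. Nothing else is assumed. A randomized algorithm is covered by attaching a seed to each $R$ and conditioning on the seeds.

\begin{definition}[Calibration scheme]\label{def:scheme}
A scheme is a finite list of folds $(R_a,t_a,w_a)$, with training set $R_a\subseteq[n]$, calibration point $t_a\in[n]\setminus R_a$ and weight $w_a\ge0$. Its \emph{reserve} $w_\infty=1-\sum_aw_a$ must be non-negative. The list may be random, independently of the data. Put
\[
p(z)=w_\infty+\sum_aw_a\one\{s_{R_a}(Z_{t_a})\ge s_{R_a}(z)\},\qquad
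C_\alpha(x)=\{y:p(x,y)>\alpha\}.
\]
The miscoverage is $\err_n(\alpha)=\Prob\{Y_{n+1}\notin C_\alpha(X_{n+1})\}=\Prob\{p(Z_{n+1})\le\alpha\}$.
\end{definition}

\begin{remark}[Intervals]
In regression let $\rho_a=s_{R_a}(Z_{t_a})$. Define $p^+$ and $p^-$ like $p$, with the events $\{\mu_{R_a}(x)+\rho_a\ge y\}$ and $\{\mu_{R_a}(x)-\rho_a\le y\}$. The jackknife+ interval of the scheme is $\{y:\min(p^+,p^-)>\alpha\}$. It contains $C_\alpha(x)$, so our upper bounds apply to it. Our lower bounds have $Y=0$ and $\mu_R\ge0$, where $p=p^-$, so they apply to it too.
\end{remark}

\subsection{One window and two}

Fix an integer $h\ge1$ and assume $n\ge5h$. We use the first $N=n+1-h$ observations, which lie at distance at least $h$ from the test point. For $i,j\in[N]$ set
\[
W_i=\{t\in[N]:|t-i|<h\},\qquad s_{ij}=s_{[N]\setminus(W_i\cup W_j)},\qquad s_i=s_{ii}.
\]

\begin{definition}[Window schemes]
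The \emph{one-window scheme} $\Sch^{(1)}_h$ has
\[
p(z)=\frac{1}{N+1}\Bigl(1+\sum_{i=1}^N\one\{s_i(Z_i)\ge s_i(z)\}\Bigr).
\]
The \emph{two-window scheme} $\Sch^{(2)}_h$ draws a \emph{decoy} $J$ uniformly from $[N]$ and uses $p=p_J$, where
\begin{equation}\label{eq:pj}
p_j(z)=\frac1N\Bigl(|W_j|+\sum_{i\in[N]\setminus W_j}\one\{s_{ij}(Z_i)\ge s_{ij}(z)\}\Bigr).
\end{equation}
Its \emph{averaged} version is deterministic and uses $p=\frac1N\sum_jp_j$.
\end{definition}

For $h=1$ the one-window scheme gives the ordinary jackknife+. The two-window scheme never reads the observations in $W_J$.

\subsection{The dependence structure of the process}

With $\tv{\mu-\nu}=\sup_A|\mu(A)-\nu(A)|$, the mixing coefficients are
\[
\beta(k)=\sup_a\tv{\law(Z_{\le a},Z_{\ge a+k})-\law(Z_{\le a})\otimes\law(Z_{\ge a+k})},\qquad k\ge1.
\]
They are non-increasing. We need less than stationarity.

\begin{assumption}\label{ass}
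All $Z_t$ have the same marginal law $P$.
\end{assumption}

\begin{definition}[Worst-case excess]
A \emph{profile} is a non-increasing $b:\{0,1,\dots\}\to[0,1]$ with $b(0)=1$. For a sequence $\Sch$ of schemes indexed by $n$, let
\[
\Gamma_b(\Sch)=\sup\ \limsup_{n\to\infty}\ \bigl(\err_n(\alpha)-2\alpha\bigr).
\]
The supremum is over levels $\alpha$, algorithms, and processes that satisfy Assumption~\ref{ass} and $\beta(k)\le b(k)$ for all $k\ge1$. Also let $\gamma_b(h)=\min_{\tau\in[h]}\{\tau/h+b(\tau)\}$.
\end{definition}

Finally, call $\Sch$ \emph{$k$-unsplit} if every training set has at least $n-k$ points, and the reserve plus the weight of the folds with $t_a>n-k$ is bounded by a deterministic sequence tending to zero. This is a weak form of D1. Both window schemes are $5h$-unsplit.

\section{The main theorem and its consequences}

\begin{theorem}[Jackknife+ for time series]\label{thm:main}
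Parts (a) and (b) hold for every algorithm, every level $\alpha$ and every process satisfying Assumption~\ref{ass}. Parts (c) and (d) hold for every profile $b$.
\begin{enumerate}
\item[(a)] (Two windows.) The scheme $\Sch_h^{(2)}$ satisfies
\[
\err_n(\alpha)\le2\alpha+4\beta(h).
\]
Its averaged version satisfies $\err_n(\alpha)\le2\alpha+8\beta(h)$.
\item[(b)] (One window.) For every $\tau\in[h]$, the scheme $\Sch_h^{(1)}$ satisfies
\[
\err_n(\alpha)\le2\alpha+35\,\tau/h+13\,\beta(\tau).
\]
\item[(c)] (Sharpness for one window.) $\Gamma_b(\Sch^{(1)}_h)\ge\gamma_b(h)/800$.
\item[(d)] (A floor for all schemes.) For $k\ge1$, every $k$-unsplit $\Sch$ has $\Gamma_b(\Sch)\ge b(2k)/5$.
\end{enumerate}
The lower bounds are witnessed by strictly stationary, finitely dependent processes.
\end{theorem}

For (a), imagine asking the scheme to cover the decoy $Z_J$. Since $s_{ij}=s_{ji}$, the comparisons between observations form a tournament, in which at most a fraction $2\alpha$ of the players can have $p_j(Z_j)\le\alpha$. This holds for every data set. Now both $Z_J$ and $Z_{n+1}$ are at distance at least $h$ from all the data the scheme reads. Exchanging one for the other therefore costs four mixing coefficients, regardless of the number of folds.

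With one window the exchange is unavailable: the test point faces an unbroken series, while a point inside the sample faces a series with a hole. Part (b) uses a different mechanism. Nearby calibration points lie in one another's windows, so together they act as a hold-out set of about $h/\tau$ nearly independent points.

\begin{corollary}[The two prices]\label{cor}
For every profile $b$ and every $h$,
\[
\frac{\gamma_b(h)}{800}\le\Gamma_b(\Sch_h^{(1)})\le35\,\gamma_b(h),
\qquad
\frac{b(10h)}5\le\Gamma_b(\Sch_h^{(2)})\le4\,b(h).
\]
The last lower bound holds for every $5h$-unsplit sequence of schemes.
\end{corollary}

This follows directly from the four parts. Table~\ref{tab:rates} evaluates it for three standard profiles.

\begin{table}[ht]
\centering\small
\caption{Worst-case excess miscoverage. Constants in the last row depend on $r$.}\label{tab:rates}
\begin{tabular}{lcc}
\toprule
Profile $b(k)$, $k\ge1$ & One window & Two windows\\
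\midrule
$\one\{k<\ell\}$, with $1\le\ell\le h$ & $\Theta(\ell/h)$ & $0$\\
$e^{-k}$ & $\Theta((\log h)/h)$ & $e^{-\Theta(h)}$\\
$k^{-r}$ & $\Theta(h^{-r/(1+r)})$ & $\Theta(h^{-r})$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Scope of the lower bounds]
The excess $\Gamma_b$ is a supremum over levels, and our examples use levels no larger than the excess itself. We do not determine the worst case at each fixed $\alpha$. The coefficient $2$ cannot be lowered in general: for $h=1$, the two-window scheme is the jackknife+ on $n-1$ points, for which $2\alpha$ is asymptotically attained \citep[Theorem~2]{barber2021}.
\end{remark}

\section{Statistical consequences}\label{sec:stat}

\subsection{Removing the leak is not enough}

Suppose $\beta(h)=0$. Then each calibration point of the one-window scheme is independent of its training set, and each calibration score has exactly the law of the corresponding test score. For estimating the mean loss of the fold models, the scheme is unbiased. Coverage can fail all the same.

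\begin{proposition}[Failure without leakage]\label{prop:fail}
For every $h\ge1$ there are a strictly stationary process with $\beta(h)=0$ and a regression algorithm for which the one-window scheme has
\[
\liminf_{n\to\infty}\err_n(\alpha)\ge\frac1{4e}>0.09\qquad\text{for every }\alpha\in(0,1).
\]
\end{proposition}

On the same instance the two-window scheme has miscoverage at most $2\alpha$. In the example, each model inserts its query into the hole in its training data and computes the sign of the resulting permutation. Every single comparison is fair, but with constant probability the test point loses almost all of them together.

\begin{remark}[What the algorithm must know]
The algorithm in Proposition~\ref{prop:fail} uses the time order and the position of the hole. For $h\ge2$ it does not need time stamps. Append $(\eta_{t-1},\eta_t)$ to $X_t$, with the $\eta_t$ i.i.d.\ uniform and independent of the rest. Then $\beta(h)$ is still zero, and the hole is the only place in the concatenated training sequence where neighbours share no tag. We do not know whether Theorem~\ref{thm:main}(c) holds for permutation-invariant algorithms. Part (d) does.
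\end{remark}

\subsection{General windows and drift}

The tournament makes no use of the time axis.

\begin{theorem}[Arbitrary windows]\label{thm:general}
Let $N\le n$, let the data have any joint law, and let $W_j\subseteq[N]$ be any sets with $j\in W_j$. Put $D_j=(Z_t)_{t\in[N]\setminus W_j}$ and
\[
\Delta=\frac1N\sum_{j=1}^N\tv{\law(D_j,Z_j)-\law(D_j,Z_{n+1})}.
\]
The two-window scheme defined by \eqref{eq:pj} has $\err_n(\alpha)\le2\alpha+\Delta$, and its averaged version has $\err_n(\alpha)\le2\alpha+2\Delta$.
\end{theorem}

For spatial or network data one can take $W_j$ to be a ball around $j$. For time series with drifting marginals $P_t$, the proof of Theorem~\ref{thm:main}(a) gives
\[
\Delta\le4\beta(h)+\frac1N\sum_j\tv{P_j-P_{n+1}}.
\]
To save computation, cut $[N]$ into $K$ contiguous blocks and let $W_j$ contain all points at distance less than $h$ from the block of $j$. The same bound on $\Delta$ holds, and at most $K-1$ models are fitted.

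\subsection{Stable algorithms}

For a stable algorithm the two-window scheme is calibrated at level $\alpha$ itself, up to a small change of width. For $\varepsilon>0$ let
\[
\nu=\frac1{N^2}\sum_{i,j}\Prob\{|s_{ij}(Z_i)-s_i(Z_i)|>\varepsilon\}.
\]
This is the probability that deleting one more random window moves a held-out score by more than $\varepsilon$. Let $\err_n^{u}$ be the miscoverage when $u$ is added to every calibration score.

\begin{proposition}[Calibration under stability]\label{prop:stable}
Under Assumption~\ref{ass}, the scheme $\Sch^{(2)}_h$ satisfies
\[
\err_n^{2\varepsilon}(\alpha)\le\alpha+2\sqrt{2\nu}+4\beta(h),\qquad
\err_n^{-3\varepsilon}(\alpha)\ge\alpha-\frac{2h}N-2\sqrt{2\nu}-4\beta(h).
\]
\end{proposition}

\section{Practical guidance}\label{sec:practice}

\begin{enumerate}
\item \textbf{Choose $h$ so that $\beta(h)$ is small relative to $\alpha$.} If $Z_t$ is built from a raw series over times $t-L,\dots,t+H$, add $L+H$ to the lag that the raw series needs.
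\item \textbf{Delete a decoy window.} It costs at most $2h-1$ observations and no extra fits. Without it, a worst-case guarantee of order $\alpha$ under memory $\ell$ needs a window of order $\ell/\alpha$ (see \eqref{eq:parity}).
\item \textbf{Keep the reserve well below $\alpha$.} This asks for $h\ll\alpha n$, and for $K\gg1/\alpha$ in the blocked version.
\item \textbf{Average over decoys if randomization is unwanted.} This doubles the mixing term and takes $O(n^2)$ fits, or $O(K^2)$ with blocks.
\end{enumerate}

\section{Related work}

\paragraph{The jackknife+.} The tournament count is the argument of \citet{barber2021}, and Proposition~\ref{prop:stable} follows their treatment of stability. Definition~\ref{def:scheme} has the form of cross-conformal prediction \citep{vovk2015}. The factor two for averages of $p$-values is classical; see \citet{vovk2020}. That jackknife+ statistics can be averaged with no further loss was shown for exchangeable data in \citet{merging2026}, and our averaged scheme uses the same convexity. \citet{barber2023} handle non-symmetric algorithms by swapping the test point with a random index, a precursor of our decoy. Their bound involves the total variation effect of a swap inside the intact sample, which mixing does not control.

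\paragraph{Predictive inference for time series.} \citet{oliveira2024} and \citet{barber2025} analyse split conformal prediction under $\beta$-mixing. The switch coefficients of the latter compare two ways of deleting a block, and our $\Delta$ is a quantity of the same kind. Averaging split conformal $p$-values over purged folds also avoids stability, but it inherits the error bound of a calibration set the size of one fold. The closest work is \citet{jiang2026}, who introduce the leave-a-window-out jackknife and prove its coverage under stability. Theorem~\ref{thm:main} needs no stability, at the same cost of a factor two as in the exchangeable case.

\paragraph{Validation schemes for dependent data.} Deleting the neighbours of a held-out point goes back at least to \citet{burman1994}. The blocked and averaged scheme trains on the splits of combinatorial purged cross-validation with two test groups \citep{lopez2018}. From \citet{li2026}, who studies risk estimation and not prediction sets, we take two steps. Lemma~\ref{lem:cuts} is a variant of the two-sided leakage bound there, and Theorem~\ref{thm:main}(d) uses the pigeonhole argument behind the proximity constraint there. The coupling in the proof of part (b) follows \citet{berbee1979}.

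\section{Conclusion}

The jackknife+ guarantee extends to mixing time series with no assumption on the algorithm. One window leaves an excess of order $\min_\tau\{\tau/h+\beta(\tau)\}$, even when no information leaks. A second window reduces it to $O(\beta(h))$, and a term of this kind is unavoidable for unsplit schemes. Our guarantees are marginal over the data and the decoy. The best constants remain open, as does the price of one window for permutation-invariant algorithms.

\appendix
\section{Proofs}\label{app}

\subsection{Theorem \ref{thm:general} and Theorem \ref{thm:main}(a)}

\begin{lemma}\label{lem:cuts}
If $O$ is a function of $(Z_r)_{|r-t|\ge k}$, then $\tv{\law(O,Z_t)-\law(O)\otimes\law(Z_t)}\le3\beta(k)$.
\end{lemma}

\begin{proof}
Let $A=Z_{\le t-k}$, $B=Z_t$ and $C=Z_{\ge t+k}$. Consider, with coordinates matched, the four laws
\[
\law(A,B,C),\quad \law(A,B)\otimes\law(C),\quad \law(A)\otimes\law(B)\otimes\law(C),\quad \law(A,C)\otimes\law(B).
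\]
Consecutive ones are within $\beta(k)$, $\beta(k)$ and $\beta(2k)\le\beta(k)$ of each other. Passing from $(A,C)$ to $O$ cannot increase the distance.
\end{proof}

\emph{The tournament.} Let $r_j=p_j(Z_j)$. Set $T_{ij}=1$ if $i\in W_j$ or $s_{ij}(Z_i)\ge s_{ij}(Z_j)$, and $T_{ij}=0$ otherwise, so that $Nr_j=\sum_iT_{ij}$. Since $s_{ij}=s_{ji}$, we have $T_{ij}+T_{ji}\ge1$ for all $i,j$. Hence, for every $S\subseteq[N]$,
\begin{equation}\label{eq:tour}
\sum_{j\in S}r_j\ge\frac1N\sum_{i,j\in S}T_{ij}\ge\frac{|S|^2}{2N}.
\end{equation}
Taking $S=\{j:r_j\le\alpha\}$ gives $|S|\le2\alpha N$.

\emph{The exchange.} By \eqref{eq:pj}, $p_j(z)$ is a function of $(D_j,z)$. Therefore
\[
\err_n(\alpha)=\frac1N\sum_j\Prob\{p_j(Z_{n+1})\le\alpha\}
\le\frac1N\sum_j\Prob\{r_j\le\alpha\}+\Delta\le2\alpha+\Delta.
\]

\emph{Averaging.} The function $\phi(u)=(2-u/\alpha)_+$ is convex, takes values in $[0,2]$ for $u\ge0$, and is at least $1$ for $u\le\alpha$. With $S=\{j:r_j<2\alpha\}$, inequality \eqref{eq:tour} gives
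\[
\sum_j\phi(r_j)\le2|S|-\frac{|S|^2}{2\alpha N}\le2\alpha N.
\]
By Jensen's inequality the averaged scheme has
\[
\err_n(\alpha)\le\frac1N\sum_j\E\phi(p_j(Z_{n+1}))\le\frac1N\sum_j\E\phi(r_j)+2\Delta\le2\alpha+2\Delta.
\]
This proves Theorem~\ref{thm:general}.

For Theorem~\ref{thm:main}(a), Lemma~\ref{lem:cuts} places $\law(D_j,Z_j)$ within $3\beta(h)$ of $\law(D_j)\otimes P$. Since $n+1=N+h$, the law of $(D_j,Z_{n+1})$ is within $\beta(h)$ of the same product. So $\Delta\le4\beta(h)$. \qed

\subsection{Theorem \ref{thm:main}(b)}

We may assume $\tau\le h/2$, since otherwise the bound exceeds one. Let $F=\{z:p(z)\le\alpha\}$ and $\theta=P(F)$, both determined by $Z_1,\dots,Z_N$. Then
\begin{equation}\label{eq:theta}
\err_n(\alpha)\le\E\theta+\beta(h).
\end{equation}

\emph{Step 1: a pathwise inequality.} Let $\zeta_1,\dots,\zeta_N$ be i.i.d.\ uniform on $[0,1]$ and independent of the data. Put
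\[
U_i=P\{z:s_i(z)>s_i(Z_i)\}+\zeta_i\,P\{z:s_i(z)=s_i(Z_i)\}.
\]
Then $P\{z\in F:s_i(Z_i)\ge s_i(z)\}\ge(\theta-U_i)_+$. Also $p(z)\ge\frac1N\sum_i\one\{s_i(Z_i)\ge s_i(z)\}$. Integrating over $F$ gives
\begin{equation}\label{eq:path}
\frac1N\sum_i(\theta-U_i)_+\le\alpha\theta.
\end{equation}

\emph{Step 2: groups of nearly independent ranks.} Cut $[N]$ into $\lceil N/(h-\tau+1)\rceil$ intervals of diameter at most $h-\tau$. Split each interval into its residue classes modulo $\tau$, and call the non-empty classes \emph{groups}. Since $N\ge h$, the number $G$ of groups satisfies
\[
G\le\tau(2N/h+1)\le3\tau N/h.
\]

Fix $i$ in a group $g$. The other members of $g$, and the training sets of all members of $g$, lie at distance at least $\tau$ from $i$. So $s_i$ and $(U_{i'})_{i'\in g\setminus\{i\}}$ are functions of $(Z_r)_{|r-i|\ge\tau}$ and $(\zeta_{i'})_{i'\ne i}$. If $Z_i\sim P$ were independent of these variables, $U_i$ would be uniform given them, by the randomized probability integral transform. By Lemma~\ref{lem:cuts}, the conditional law of $U_i$ given the earlier ranks in $g$ is therefore at expected total variation distance at most $3\beta(\tau)$ from the uniform law.

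Go through $g$ in order, coupling each of these conditional laws maximally with the uniform law. This gives a joint law for $(U_i,U_i^*)_{i\in g}$ under which the $U_i^*$ are i.i.d.\ uniform and $\Prob\{U_i\ne U_i^*\}\le3\beta(\tau)$. Realize it on an extension of the probability space by drawing $(U^*_i)_{i\in g}$ conditionally on $(U_i)_{i\in g}$. Do this for every group; no independence between groups is needed. The fraction $\delta$ of indices with $U_i\ne U_i^*$ has $\E\delta\le3\beta(\tau)$.

\emph{Step 3: absorbing the mismatches.} Let $H(u)=\frac1N\sum_i(1-U_i^*/u)_+$ for $u\in(0,1]$, and $H(0)=0$. By \eqref{eq:path}, $H(\theta)\le\alpha+\delta$. Almost surely $H$ is absolutely continuous, with
\[
H'(u)=\frac1{Nu^2}\sum_iU_i^*\one\{U_i^*<u\}\quad\text{for almost every }u.
\]
For a group $g$ let
\[
B_g=\Bigl\{u\in(0,1]:\sum_{i\in g}U_i^*\one\{U_i^*<u\}<|g|u^2/4\Bigr\}.
\]
Independent non-negative variables $V_i$ satisfy
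\[
\Prob\Bigl\{\sum_i V_i\le\sum_i\E V_i-x\Bigr\}\le\exp\Bigl(-\frac{x^2}{2\sum_i\E V_i^2}\Bigr)\qquad(x>0),
\]
by Chernoff's method and $e^{-v}\le1-v+v^2/2$ for $v\ge0$. Our summands have mean $u^2/2$ and second moment $u^3/3$, so $\Prob\{u\in B_g\}\le e^{-3|g|u/32}$. The Lebesgue measure of $B_g$ thus has mean at most $32/(3|g|)$, and
\[
\lambda:=\frac1N\sum_g|g|\,\mathrm{Leb}(B_g)\qquad\text{has}\qquad\E\lambda\le\frac{32G}{3N}.
\]
Since $H'(u)\ge\frac14\bigl(1-\frac1N\sum_g|g|\one\{u\in B_g\}\bigr)$, we have
\[
H(u)-H(u')\ge\tfrac14(u-u'-\lambda)\qquad(0\le u'\le u\le1).
\]
Set $\theta'=(\theta-4\delta-\lambda)_+$. If $\theta'>0$, then $H(\theta')\le H(\theta)-\delta\le\alpha$. In all cases,
\begin{equation}\label{eq:clean}
\sum_i(\theta'-U_i^*)_+\le\alpha N\theta'.
\end{equation}

\emph{Step 4: counting ranks.} Let $\pi=\E\theta'$, and let $U_0,\zeta_0$ be uniform variables independent of each other and of everything else. For a group $g$, the count $K_g=\#\{i\in g:U_i^*<U_0\}$ is uniform on $\{0,\dots,|g|\}$, so $K_g+\zeta_0$ is uniform on $[0,|g|+1]$. Its integral over any event of probability $\pi$ is at least $(|g|+1)\pi^2/2$. The event $\{U_0<\theta'\}$ has probability $\pi$ and is independent of $\zeta_0$. Hence
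\[
\E\sum_{i\in g}(\theta'-U_i^*)_+=\E\bigl[K_g\one\{U_0<\theta'\}\bigr]\ge\frac{|g|\pi^2}2-\frac\pi2.
\]
Summing over groups and using \eqref{eq:clean} gives $N\pi^2/2-G\pi/2\le\alpha N\pi$, so $\pi\le2\alpha+G/N$. Finally,
\[
\E\theta\le\pi+4\E\delta+\E\lambda\le2\alpha+\frac{35G}{3N}+12\beta(\tau)\le2\alpha+\frac{35\tau}h+12\beta(\tau).
\]
Combine this with \eqref{eq:theta} and $\beta(h)\le\beta(\tau)$. \qed

\subsection{Theorem \ref{thm:main}(c) and Proposition \ref{prop:fail}}\label{app:parity}

\emph{The process.} Let $(\xi_t)_{t\in\mathbb Z}$ be i.i.d., equal to $0$ with probability $1-q$ and uniform on $(0,1)$ otherwise. Call the non-zero values \emph{marks}; almost surely they are distinct. For an integer $\ell\ge1$ set
\[
X_t=(\xi_{t-\ell+1},\dots,\xi_t),\qquad Y_t=0.
\]
This process is strictly stationary, and
\begin{equation}\label{eq:markbeta}
\beta(k)\le2q(\ell-k)_+.
\end{equation}
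Indeed, $Z_{\le a}$ and $Z_{\ge a+k}$ share $(\ell-k)_+$ of the $\xi$'s. Replacing these by independent copies in $Z_{\ge a+k}$ produces the product law, and changes nothing unless an original or a copy is a mark.

In this subsection $\ell\le h$. Let $\kappa=\ell q(1-q)^{\ell-1}$ be the probability that $X_t$ contains exactly one mark (with $0^0=1$).

\emph{The algorithm.} For a finite sequence, let $\sgn$ be $+1$ if its number of inversions is even and $-1$ otherwise. If $R$ is not a union of two separated intervals, set $\mu_R=0$. Otherwise let $v^-$ and $v^+$ list, in time order and once each, the marks seen in the earlier and in the later interval. For $u\in(0,1)$ put
\[
\sigma(u)=\sgn(v^-,u,v^+),\qquad c(u)=\#\{\text{entries of }(v^-,v^+)\text{ smaller than }u\}.
\]
If $x$ does not contain exactly one mark, set $\mu_R(x)=0$. If its only mark is $u$, set
\[
\mu_R(x)=\begin{cases}
3&\text{if }\sigma(u)=-1,\\
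2-u&\text{if }\sigma(u)=+1\text{ and }c(u)\text{ is even},\\
1+u&\text{if }\sigma(u)=+1\text{ and }c(u)\text{ is odd}.
\end{cases}
\]
Since $Y=0$, the score is $\mu_R(x)$. If $u$ differs from all listed marks, the number of inversions involving $u$ is congruent modulo $2$ to $c(u)$ plus the length of $v^-$. So for any two such values,
\begin{equation}\label{eq:same}
\sigma(u)=\sigma(u')\quad\Longrightarrow\quad c(u)\equiv c(u')\pmod2.
\end{equation}

\emph{The bad event.} Let $v$ list the marks among $\xi_{2-\ell},\dots,\xi_N$ in time order. It is independent of $X_{n+1}$, because $\ell\le h$. Let $\mathcal E$ be the event that
\begin{enumerate}
\item[(i)] $X_{n+1}$ contains exactly one mark, $u$;
\item[(ii)] an even number of entries of $v$ are smaller than $u$;
\item[(iii)] $\sgn(v)=+1$.
\end{enumerate}
Given (i) and the length $M$ of $v$, the number in (ii) is uniform on $\{0,\dots,M\}$, hence even with probability at least $1/2$. Given also $u$ and the set of entries of $v$, their order is uniform, so (iii) has probability at least $1/2$. Thus $\Prob(\mathcal E)\ge\kappa/4$.

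\emph{The comparisons.} Consider a fold $i$ with $h<i\le N-h$. Its training set shows $\xi_t$ for $t\in[2-\ell,i-h]\cup[i+h-\ell+1,N]$, and $X_i$ shows $\xi_t$ for $t\in[i-\ell+1,i]$. The remaining $2(h-\ell)$ positions of $[2-\ell,N]$ are hidden. Call $i$ \emph{spoiled} if $X_i$ contains exactly one mark and some hidden position is marked. We claim that on $\mathcal E$, every such fold that is not spoiled has $s_i(Z_i)<s_i(Z_{n+1})$.

If $X_i$ does not contain exactly one mark, its score is $0$ and the test score exceeds $1$. Otherwise let $u_i$ be its mark. No hidden position is marked, so $v=(v^-,u_i,v^+)$. By (iii), $\sigma(u_i)=+1$, and the score of $Z_i$ lies in $(1,2)$. If $\sigma(u)=-1$, the test score is $3$. If $\sigma(u)=+1$, then $c(u)$ and $c(u_i)$ have the same parity by \eqref{eq:same}, and (ii) says that $c(u)+\one\{u_i<u\}$ is even. There are two cases.
\begin{itemize}
\item If $c(u)$ is even, then $u<u_i$, and the test score $2-u$ exceeds $2-u_i$.
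\item If $c(u)$ is odd, then $u>u_i$, and the test score $1+u$ exceeds $1+u_i$.
\end{itemize}
This proves the claim. Hence on $\mathcal E$,
\[
p(Z_{n+1})\le\frac{1+2h+\#\{\text{spoiled }i\}}{N+1}.
\]
The indicators of being spoiled are stationary and finitely dependent, with mean at most $2(h-\ell)q\kappa$. By the law of large numbers,
\begin{equation}\label{eq:parity}
\alpha>2(h-\ell)q\kappa\quad\Longrightarrow\quad\liminf_n\err_n(\alpha)\ge\kappa/4.
\end{equation}

\emph{Proposition~\ref{prop:fail}.} Take $\ell=h$ and $q=1/h$. Then $\beta(h)=0$ and $\kappa=(1-1/h)^{h-1}\ge1/e$, and \eqref{eq:parity} applies to every $\alpha>0$.

\emph{Theorem~\ref{thm:main}(c).} Let $\ell$ be the largest element of $[h]$ with $b(\ell-1)\ge\ell/h$; the value $1$ qualifies. Then $b(\ell)\le2\ell/h$, by maximality if $\ell<h$ and trivially if $\ell=h$. So $\gamma_b(h)\le3\ell/h$.

Take $q=1/(32h)$. By \eqref{eq:markbeta}, $\beta(k)\le\ell/h\le b(k)$ for $1\le k<\ell$, and $\beta(k)=0$ for $k\ge\ell$. The level $\alpha=\kappa/16$ satisfies the condition in \eqref{eq:parity}. Therefore
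\[
\Gamma_b(\Sch^{(1)}_h)\ge\frac\kappa8\ge\frac{\ell q(1-\ell q)}8\ge\frac{31\,\ell}{8192\,h}\ge\frac{\gamma_b(h)}{800}.\qquad\qed
\]

\subsection{Theorem \ref{thm:main}(d)}

Use the process of Appendix~\ref{app:parity} with $\ell=2k$ and $q=b(2k)/(4k)$. By \eqref{eq:markbeta}, $\beta(j)\le b(2k)\le b(j)$ for $j<2k$, and $\beta(j)=0$ for $j\ge2k$.

Say that a mark $\xi_r$ has \emph{age} $t-r$ in $X_t$; the age can be read from its position in the vector. Let $\mu_R(x)=1$ if $x$ contains a mark of age less than $k$ that does not occur with a greater age in any training feature. Otherwise let $\mu_R(x)=0$. This algorithm is permutation invariant.

Consider a fold with calibration point $t\le n-k$ and training set $R$. At most $k$ of the $k+1$ indices $t,\dots,t+k$ lie outside $R$, and $t$ is one of them. So some $t'\in R$ has $t<t'\le t+k$. Every mark of age less than $k$ in $X_t$ occurs in $X_{t'}$ with a greater age. The calibration score is therefore $0$.

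All training indices precede $n+1$, so no mark of $X_{n+1}$ occurs in a training feature with a greater age. If $X_{n+1}$ has a mark of age less than $k$, its score is thus $1$ under every model. On this event $p(Z_{n+1})$ is at most the reserve plus the weight of the folds with $t_a>n-k$, which tends to zero. For every $\alpha>0$ and all large $n$,
\[
\err_n(\alpha)\ge1-(1-q)^k\ge1-e^{-b(2k)/4}\ge b(2k)/5.
\]
Letting $\alpha\downarrow0$ gives the claim. \qed

\subsection{Proposition \ref{prop:stable}}

Let $p_j^u$ be \eqref{eq:pj} with $u$ added to the calibration scores. It is a function of $(D_j,z)$, so replacing $Z_{n+1}$ by $Z_J$ changes either probability by at most $4\beta(h)$.

Let $a_i=s_i(Z_i)$. Call $(i,j)$ unstable if $|s_{ij}(Z_i)-a_i|>\varepsilon$ or $|s_{ij}(Z_j)-a_j|>\varepsilon$, and let $d_j$ be the fraction of $i\in[N]$ with $(i,j)$ unstable. Then $\E d_J\le2\nu$, so $\Prob\{d_J>\sqrt{2\nu}\}\le\sqrt{2\nu}$. For a pair that is not unstable,
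\[
a_i\ge a_j\ \Rightarrow\ s_{ij}(Z_i)+2\varepsilon\ge s_{ij}(Z_j),\qquad
s_{ij}(Z_i)-3\varepsilon\ge s_{ij}(Z_j)\ \Rightarrow\ a_i>a_j.
\]
Hence
\[
p_j^{2\varepsilon}(Z_j)\ge\frac{\#\{i:a_i\ge a_j\}}N-d_j,\qquad
p_j^{-3\varepsilon}(Z_j)\le\frac{2h+\#\{i:a_i>a_j\}}N+d_j.
\]
For fixed $a_1,\dots,a_N$ and uniform $J$, we have $\Prob\{\#\{i:a_i\ge a_J\}\le xN\}\le x$ for $x\ge0$, and $\Prob\{\#\{i:a_i>a_J\}\le xN\}\ge x$ for $x\le1$. Apply the first with $x=\alpha+\sqrt{2\nu}$ and the second with $x=\alpha-2h/N-\sqrt{2\nu}$. \qed

\begin{thebibliography}{99}\small

\bibitem[arXiv:2612.13491(2026)]{merging2026}
Jackknife+: new insights, extensions and merging. arXiv:2612.13491, 2026.

\bibitem[Barber et al.(2021)]{barber2021}
R.~F. Barber, E.~J. Cand\`es, A.~Ramdas and R.~J. Tibshirani. Predictive inference with the jackknife+. \emph{Annals of Statistics}, 49(1):486--507, 2021.

\bibitem[Barber et al.(2023)]{barber2023}
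R.~F. Barber, E.~J. Cand\`es, A.~Ramdas and R.~J. Tibshirani. Conformal prediction beyond exchangeability. \emph{Annals of Statistics}, 51(2):816--845, 2023.

\bibitem[Barber and Pananjady(2025)]{barber2025}
R.~F. Barber and A.~Pananjady. Predictive inference for time series: why is split conformal effective despite temporal dependence? Preprint, 2025.

\bibitem[Berbee(1979)]{berbee1979}
H.~Berbee. \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematisch Centrum, Amsterdam, 1979.

\bibitem[Burman et al.(1994)]{burman1994}
P.~Burman, E.~Chow and D.~Nolan. A cross-validatory method for dependent data. \emph{Biometrika}, 81(2):351--358, 1994.

\bibitem[Jiang et al.(2026)]{jiang2026}
H.~Jiang, R.~F. Barber, A.~Pananjady and Y.~Xie. Leave a window out: modifying the jackknife for predictive inference in time series. arXiv:2605.30292, 2026.

\bibitem[Li(2026)]{li2026}
J.~Li. The impossible trinity of time-series validation: a conservation law among training sufficiency, test coverage, and temporal causality. arXiv:2609.29530, 2026.

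\bibitem[L\'opez de Prado(2018)]{lopez2018}
M.~L\'opez de Prado. \emph{Advances in Financial Machine Learning}. Wiley, 2018.

\bibitem[Oliveira et al.(2024)]{oliveira2024}
R.~I. Oliveira, P.~Orenstein, T.~Ramos and J.~V. Romano. Split conformal prediction and non-exchangeable data. \emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem[Vovk(2015)]{vovk2015}
V.~Vovk. Cross-conformal predictors. \emph{Annals of Mathematics and Artificial Intelligence}, 74:9--28, 2015.

\bibitem[Vovk and Wang(2020)]{vovk2020}
V.~Vovk and R.~Wang. Combining $p$-values via averaging. \emph{Biometrika}, 107(4):791--808, 2020.

\end{thebibliography}
\end{document}
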